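\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\newcommand{\bN}{\mathbb N}\newcommand{\bR}{\mathbb R}\newcommand{\bZ}{\mathbb Z}
\newcommand{\cH}{\mathcal H}\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\ii}{\mathrm i}
\newcommand{\brend}{\hfill$\triangleleft$}
\allowdisplaybreaks

\title{Omnibus tests, finite forcibility,\\ and local limits of subgraph counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finitely forcible graphon has a goodness-of-fit test that uses finitely many subgraph counts and is consistent against all alternatives. We show that the converse holds for tests given by a bounded number of polynomial inequalities of bounded degree, and that it fails for general tests. Further, for a Baire-generic continuous graphon with values in $(0,1)$ and any finite list of counts, there is an inequivalent graphon such that the two joint distributions merge in total variation. Hence no two-sample test based on finitely many counts is consistent against all alternatives. This rests on a local limit theorem for graphon-based random graphs. For a connected graph $H$ and any graphon $W$ with $t(H,W(1-W))>0$ we determine the asymptotic point probabilities of the number of copies of $H$. They follow the density of the limit distribution if and only if the $H$-degree function of $W$ is constant or non-lattice.
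\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G_n$ be the random graph on $n$ nodes generated by a graphon $W$. Gr\"ubel \cite{Gr} uses the quasirandomness theorem of \cite{CGW} to obtain a test of homogeneity that needs only two subgraph counts and is an omnibus test, that is, consistent against every alternative graphon; see also \cite{FR}. The same principle applies to each \emph{finitely forcible} graphon, meaning one that is determined by finitely many subgraph densities. Here we ask whether such a characterization is also necessary for an omnibus test. We also take up the suggestion at the end of \cite{Gr} to use subgraph counts in the two-sample problem.

The difficulty is that a test sees more than the limiting densities. Graphons with the same limits can differ in the order of their fluctuations. Moreover, a count is an integer with about $\log n$ digits, and a central limit theorem describes only the leading ones. A statement about all tests has to account for the remaining digits.

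The answer has three parts. For algebraic tests, a class that includes those in \cite{Gr}, finite forcibility is necessary and sufficient, with no assumption on the graphon (Theorem~\ref{thm:alg}). For arbitrary tests it is not necessary: we construct a graphon that is not finitely forcible but is recognized from the arithmetic of finitely many counts (Theorem~\ref{thm:arith}). For a generic continuous graphon with values in $(0,1)$, however, each finite list of counts misses some alternative completely (Theorem~\ref{thm:generic}). This rules out omnibus two-sample tests based on such a list.

The last result depends on a local limit theorem (Theorem~\ref{thm:llt}). Weak limits of subgraph counts for general graphons are well understood \cite{JN,BCL,BCJ,KR,CDB}. To our knowledge, local limits have so far been confined to constant graphons, where they were obtained for triangles in \cite{GK}, for cliques in \cite{Be}, for connected graphs in \cite{SS}, and jointly in \cite{SSZ}. Our theorem covers one connected graph $H$ under the sole assumption $t(H,W(1-W))>0$, and several graphs under linear independence conditions. Unlike \cite{SS} it gives no error rates, and its joint version does not contain that of \cite{SSZ}. It turns out that the Gaussian local limit fails for simple block models, where a periodic factor appears. Related two-scale effects are known for arithmetic progressions in random sets \cite{SS} and for edge counts of random induced subgraphs \cite{KSSS}.

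Section~\ref{sec:tools} provides notation and tools. The local limit theorem and the first two results on tests are in Section~\ref{sec:main}, and the counterexample is in Section~\ref{sec:arith}. Section~\ref{sec:ex} revisits the block and band models of \cite{Gr}. We close with some open questions.

\section{Background and tools}\label{sec:tools}

\subsection{Graphs, graphons, and tests}

For simple graphs $H$ and $G$ with $v(H)\le v(G)=n$ let $A(H,G)$ be the number of embeddings (injective edge-preserving maps) of $H$ into $G$. The number of copies is $N(H,G)=A(H,G)/\aut(H)$, and $t(H,G)=A(H,G)/(n)_{v(H)}$, with $(n)_j$ the falling factorial.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $U_i$ and $Y_{\{i,l\}}$ be independent and uniform on $[0,1]$. The graph $G_n$ on $[n]$ has the edge indicators $1_{\{i,l\}}=1\{Y_{\{i,l\}}\le W(U_i,U_l)\}$, and
\begin{equation}\label{eq:dens}
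E\,t(H,G_n)=t(H,W):=\int\prod_{\{a,b\}\in E(H)}W(x_a,x_b)\prod_{a\in V(H)}dx_a .
\end{equation}
Two graphons are \emph{equivalent} if all these densities agree. We write $W'\equiv_kW$ if they agree for $v(H)\le k$. Thus $W$ is finitely forcible if, for some $k$, $W'\equiv_kW$ implies equivalence. Step functions are finitely forcible \cite{LSos}, and no other graphon of finite rank is \cite{LS}.

Let $\cH_m$ be the set of connected graphs with $2,\ldots,m$ nodes, up to isomorphism. Together with $n$, their counts determine the counts of all graphs with at most $m$ nodes, induced or not. A \emph{count test} is a sequence of tests that, for some fixed $m$, depend only on $n$ and $(N(H,G_n))_{H\in\cH_m}$. It is an \emph{omnibus test for $W$} if
\[
\limsup_{n\to\infty}P_W(\text{reject})<1,\qquad
\lim_{n\to\infty}P_{W'}(\text{reject})=1\ \text{ for all $W'$ not equivalent to $W$}.
\]
The omnibus tests constructed below even have $P_W(\text{reject})\to0$.

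A count test is \emph{algebraic} if, for fixed $m$ and $s$, its decision is a function of the signs of $s$ linear combinations of the $t(H,G_n)$, $v(H)\le m$. The coefficients and the function may depend on $n$ in any way. Products of counts are linear combinations of counts, so this covers any bounded number of polynomial inequalities of bounded degree.

\subsection{The decomposition of subgraph counts}\label{sec:dec}

For $S\subset[n]$ let $\cF_S$ be generated by the $U_i$, $i\in S$, and the $Y_e$, $e\subset S$, and let $E_S$ be the conditional expectation given $\cF_S$. An $\cF_{[n]}$-measurable $X\in L^2$ is the orthogonal sum of its components $X_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}E_{S'}X$. These are $\cF_S$-measurable, and $E_{S'}X_S=0$ unless $S\subset S'$. For bounded variables with these two properties,
\begin{equation}\label{eq:mom}
\Bigl\|\sum_{|S|\le m}X_S\Bigr\|_q\le C_{q,m}\Bigl(\sum_{|S|\le m}\|X_S\|_\infty^2\Bigr)^{1/2}.
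\end{equation}
To see this, let $q$ be even and expand the $q$th power. A term has expectation zero if some node is covered exactly once. The $q$th moment therefore does not decrease if $X_S$ is replaced by $\|X_S\|_\infty\prod_{i\in S}\eta_i$, where the $\eta_i$ are independent and centered with values $2$ and $-1$, because $E\eta_i^l\ge1$ for $l\ge2$. Now apply hypercontractivity \cite[Chap.~10]{OD}.

Since $t(H,G_n)$ is the average of the densities of $H$ in the induced subgraphs with $v(H)$ nodes, its decomposition has the form
\begin{equation}\label{eq:dec}
t(H,G_n)=\sum_{j=0}^{v(H)}\frac1{(n)_j}\sum_{S\subset[n],\,|S|=j}h_{H,S}.
\end{equation}
The $h_{H,S}$ do not depend on $n$ and are bounded uniformly in $W$. For a connected graph $F$ on $[j]$ put
\[
\partial_FH(u_1,\ldots,u_j)=\sum_\iota\int\prod_{\{a,b\}\in E(H)\setminus\iota(E(F))}W(x_a,x_b)\prod_{a\notin\iota([j])}dx_a ,
\]
where $\iota$ runs through the embeddings of $F$ into $H$ and $x_{\iota(i)}=u_i$. We call $\partial_{K_1}H$ the \emph{$H$-degree function}, and center it to $f_H=\partial_{K_1}H-v(H)t(H,W)$. Then
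\begin{equation}\label{eq:low}
h_{H,\{1\}}=f_H(U_1),\qquad
h_{H,\{1,2\}}=f^{(2)}_H(U_1,U_2)+\partial_{K_2}H(U_1,U_2)\bigl(1_{\{1,2\}}-W(U_1,U_2)\bigr),
\end{equation}
where $f_H^{(2)}$ is symmetric with vanishing marginals.

These functions are also derivatives. If each $dx_a$ in \eqref{eq:dens} is replaced by $(1+\epsilon\chi(x_a))\,dx_a$, with $\chi$ bounded and $\int\chi=0$, or if $W$ is replaced by $W+\epsilon K$, with $K$ bounded and symmetric, then $t(H,W)$ changes by
\begin{equation}\label{eq:var}
\epsilon\int f_H\chi+\frac{\epsilon^2}2\iint f_H^{(2)}\,\chi\otimes\chi+O(\epsilon^3)
\quad\text{and}\quad
\frac\epsilon2\iint K\,\partial_{K_2}H+O(\epsilon^2),
\end{equation}
respectively.

Fix $m$, and let $X_n$ be the vector of all $n^{-j/2}\sum_{|S|=j}h_{H,S}$, where $0\le j\le v(H)\le m$. By \cite{JN}, see also \cite[Chap.~11]{Ja}, $X_n$ converges in distribution to a vector $X$ whose coordinates of order $j$ lie in the Wiener chaos of degree at most $j$ over one Gaussian space. We need the convergence to be uniform in $W$; related bounds appear in \cite{KR}.

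\begin{lemma}\label{lem:unif}
If $\Psi$ has bounded derivatives up to order three, then $|E\Psi(X_n)-E\Psi(X)|\le Cn^{-1/2}$, where $C$ depends only on $m$ and $\Psi$.
\end{lemma}

\begin{proof}
We compare $X_n$ with $X_{nM}$ and let $M\to\infty$. Give each node in $[nM]$ the weight $(nM)^{-1/2}$, so that $h_{H,S}$ enters with the product of the weights in $S$. Split the nodes into $n$ groups of size $M$. Deleting all $S$ that meet some group twice changes the vector by $O(n^{-1/2})$ in $L^2$.

Now replace the groups, one at a time, by single nodes of weight $n^{-1/2}$. Each step turns a vector $X'+(nM)^{-1/2}(V_1+\dots+V_M)$ into $X'+n^{-1/2}V_1$. Given the $\sigma$-field of the nodes outside the group, $X'$ is fixed and the $V_i$ are centered, independent and identically distributed. Hence the first two conditional moments agree. By Taylor's formula and \eqref{eq:mom}, each of the $n$ steps costs $O(n^{-3/2})$.
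\end{proof}

\subsection{Characteristic functions}

We use two devices that also underlie the work on constant graphons \cite{Be,SS}. The first is decoupling. Let $P$ be a real function of independent variables, among which $k$ disjoint blocks are selected. For $\omega\subset[k]$ let $P^\omega$ arise by replacing the blocks indexed by $\omega$ with independent copies, and put $\nabla P=\sum_\omega(-1)^{|\omega|}P^\omega$. Applying the Cauchy--Schwarz inequality $k$ times gives
\begin{equation}\label{eq:decouple}
|Ee^{\ii P}|^{2^k}\le Ee^{\ii\nabla P}.
\end{equation}
The second is an $L^2$ version of a Taylor expansion argument in \cite{Be}.

\begin{lemma}\label{lem:taylor}
Let $\omega_1,\ldots,\omega_N$ be independent, $L=\sum_gL_g(\omega_g)$, and $\lambda=\sum_g(1-|Ee^{\ii L_g}|^2)$. If $R$ is a sum of bounded real functions of at most $D$ of the $\omega_g$ each, then, for $q\in\bN$,
\[
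|Ee^{\ii(L+R)}|\le 2^{Dq/2}e^{-\lambda/4}\sum_{l<q}\|R\|_{2q}^l+\|R\|_{2q}^q .
\]
\end{lemma}

\begin{proof}
Replace $e^{\ii R}$ by $\sum_{l<q}(\ii R)^l/l!$, with error at most $|R|^q$. The powers $R^l$ have no Hoeffding components of order above $Dq$. With $p_g=1-|Ee^{\ii L_g}|^2$, the component of $e^{\ii L}$ with index set $I$ has squared norm $\prod_{g\in I}p_g\prod_{g\notin I}(1-p_g)$. The sum of these over $|I|\le Dq$ is at most $2^{Dq}\prod_g(1-p_g/2)\le2^{Dq}e^{-\lambda/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Main results}\label{sec:main}

Let $\cH\subset\cH_m$ have $d\ge1$ elements. We call $W$ \emph{$\cH$-nondegenerate} if the following two conditions hold.
\begin{itemize}
\item[(N1)] $t(H,W(1-W))>0$ for all $H\in\cH$.
\item[(N2)] For each $j\ge2$ and each nonzero real vector $(c_H)$, indexed by the $H\in\cH$ with $v(H)\ge j$, there is a connected graph $F$ on $[j]$ with
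\[
\int\Bigl(\sum_Hc_H\,\partial_FH(u)\Bigr)^2\prod_{\{a,b\}\in E(F)}\bigl(W(1-W)\bigr)(u_a,u_b)\,du>0 .
\]
\end{itemize}
For $\cH=\{H\}$, (N2) follows from (N1). Indeed, let $F$ be a connected subgraph of $H$ with $j$ nodes. Then the integral of $\partial_FH$ against the above product is at least $t(H,W(1-W))$.

Consider the vector
\[
T_n=n\,\bigl(t(H,G_n)-t(H,W)\bigr)_{H\in\cH}.
\]
It is an affine image of the vector of counts, and lives on a shifted lattice $\mathbb L_n$ with spacings $\delta_{n,H}=n\aut(H)/(n)_{v(H)}$ and cell volume $\Delta_n=\prod_H\delta_{n,H}$. Let $f=(f_H)_{H\in\cH}$, and for $z\in\bR^d$ put
\[
\phi_n(z)=Ee^{\ii z\cdot T_n},\qquad \psi(z)=Ee^{\ii z\cdot f(U_1)},\qquad \lambda_n(z)=n\bigl(1-|\psi(z)|^2\bigr).
\]
We write $|z|$ for the maximum norm. The following estimate covers the whole dual domain $D_n=\{z:|z_H|\le\pi/\delta_{n,H}\text{ for all }H\}$.

\begin{proposition}\label{prop:cf}
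Let $W$ be $\cH$-nondegenerate. For each $p>0$ there is a $C_p$ such that
\[
|\phi_n(z)|\le C_p\,(1+|z|)^{-p}\,(1+\lambda_n(z))^{-p}\qquad\text{for all } n\ge m,\ z\in D_n .
\]
\end{proposition}

\begin{proof}
Constants may depend on $W$ and $\cH$. Let $P=z\cdot T_n$. Up to an additive constant, $P=\sum_H\theta_HN(H,G_n)$ with $\theta_H=z_H\delta_{n,H}\in[-\pi,\pi]$. Put
\[
a_j=\max\bigl\{n|z_H|/(n)_j:\ H\in\cH,\ v(H)\ge j\bigr\},\qquad\max\emptyset=0 .
\]
By \eqref{eq:dec} the components of $P$ satisfy $|P_S|\le Ca_{|S|}$. Also, $a_l\le Ca_jn^{j-l}$ for $l\ge j$.

\smallskip
\emph{Step 1: decoupling.} We first aim at
\begin{equation}\label{eq:edge}
|\phi_n(z)|\le C_p(1+|z|)^{-p}\qquad\text{for all }p .
\end{equation}
We may assume that $|z|$ is large. Then $n$ is large too, and $|z|\le n^m$. Let $r=\lfloor|z|^{1/(10m^2)}\rfloor\le n^{1/(10m)}$. Let $j\ge2$ be maximal with $a_j\ge n^{-5/4}$; it exists because $a_2=|z|/(n-1)$.

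Let $\delta\in(0,1)$ be a small constant, to be fixed in Step~2. If $a_j\le\delta$, let $s$ be the largest integer with $a_js^{j/2}\le\delta$. Otherwise let $s=1$. In the latter case $a_j\le\pi$, because graphs with more than $j$ nodes contribute at most $na_{j+1}\le n^{-1/4}$ to the maximum. In both cases $a_js^{j/2}\le\pi$. Moreover $jrs\le n$, since $s\le n^{5/6}$ for $j\ge3$ and $s\le\max(1,n/|z|)$ for $j=2$.

We can thus choose disjoint node sets $B_{g,a}$, $g\in[r]$, $a\in[j]$, each of size $s$. The sets with the same $g$ form the $g$th group. Let $F$ be a connected graph on $[j]$, to be chosen below. To each edge $\{a,b\}$ of $F$ assign the block of all $Y_e$ for which $e$ joins $B_{g,a}$ to $B_{g,b}$ for some $g$. We use \eqref{eq:decouple} with these blocks.

We have $\nabla P_S=0$ unless $S$ contains a pair from each block. Such an $S$ meets $\bigcup_gB_{g,a}$ for every $a$, so $|S|\ge j$. If $|S|=j$ then, as $F$ is connected, $S$ is a transversal of one group. Therefore
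\[
\nabla P=L_1+\dots+L_r+R,
\]
where $L_g$ is the sum over the transversals of the $g$th group and $R$ collects the terms with $|S|>j$. At most $(rs)^jn^{l-j}$ sets of size $l$ contribute. Inequality \eqref{eq:mom} applies to the $\nabla P_S$, once the copies of the $Y_e$ are included in the $\sigma$-fields, and gives
\[
\|R\|_q\le C_q\sum_{l>j}a_l\,(rs)^{j/2}n^{(l-j)/2}\le C_q\,r^{m/2}n^{-1/2}\le C_q\,n^{-1/4}.
\]
We will choose $F$ such that
\begin{equation}\label{eq:gap}
|Ee^{\ii L_g}|\le1-c
\end{equation}
with a constant $c>0$. Then we apply Lemma~\ref{lem:taylor}, with one coordinate for all variables inside a group and a separate coordinate for each remaining variable. It yields $|Ee^{\ii\nabla P}|\le C_q(e^{-cr/4}+n^{-q/4})$ for every $q$, and \eqref{eq:edge} follows.

\smallskip
\emph{Step 2: proof of \eqref{eq:gap}.} Identify a transversal $S$ with $[j]$. Then
\[
\nabla P_S=D_S\prod_{e\in E(F)}(1_e-1_e'),
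\]
where $1_e'$ is the resampled indicator and $D_S$ is the mixed difference of $E_SP$ with respect to the $1_e$, $e\in E(F)$. Here we used that $E_{S'}P$ does not involve all these indicators if $S'\subsetneq S$. The variable $D_S$ depends only on the $U_i$, $i\in S$, and the other edge indicators in $S$. Counting embeddings gives
\[
E[D_S\mid U_i,\ i\in S]=\sum_{v(H)\ge j}\frac{nz_H}{(n)_j}\,\partial_FH\bigl((U_i)_{i\in S}\bigr).
\]

Suppose that $a_j\le\delta$. By (N2), compactness of the unit sphere and Jensen's inequality, $F$ can be chosen such that $E(\nabla P_S)^2\ge\gamma a_j^2$, where $\gamma>0$ depends only on $W$ and $\cH$. Let $x=a_js^{j/2}$, so that $2^{-m/2}\delta\le x\le\delta$. The variable $L_g$ is centered. Orthogonality and \eqref{eq:mom} give $EL_g^2\ge\gamma x^2$ and $E|L_g|^3\le Cx^3$. If $\delta$ is small enough, then $|Ee^{\ii L_g}|\le1-\gamma x^2/4$, as required.

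Suppose now that $a_j>\delta$. Then $|\theta_H|\ge\delta$ for some $H$ with $v(H)=j$. Put $b=4\cdot2^{m^2}$, and let $F$ maximize $|\theta_F|b^{e(F)}$ among the graphs in $\cH$ with $j$ nodes. In particular, $|\theta_F|\ge\delta b^{-m^2}$.

A graph $H$ with $j$ nodes contributes to $D_S$ the value $\theta_H$ for each of its copies on $S$ that contains $F$ and has its other edges in $G_n$. For $H=F$ there is exactly one such copy. All other copies, fewer than $2^{m^2}$ in total, have $e(H)>e(F)$ and hence $|\theta_H|\le|\theta_F|/b$. Larger graphs contribute $O(n^{-1/4})$. Therefore
\[
|\theta_F|/2\le|D_S|\le3\pi/2 .
\]
The variable $L_g=\nabla P_S$ is symmetric. It equals $\pm D_S$ with probability $t(F,2W(1-W))$, which lies in $(0,1/2]$ by (N1), and it vanishes otherwise. This proves \eqref{eq:gap}.

\smallskip
\emph{Step 3: the node variables.} Suppose that $\lambda=\lambda_n(z)\ge1$, and take $B\subset[n]$ of size $\lceil n\lambda^{-1/2}\rceil$. Write
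\[
P=\sum_{S\cap B=\emptyset}P_S+\sum_{i\in B}z\cdot f(U_i)+R .
\]
By \eqref{eq:mom}, $\|R\|_q\le C_q|z|(|B|/n)^{1/2}\le C_q|z|\lambda^{-1/4}$. We use Lemma~\ref{lem:taylor} with all variables generating $\cF_{[n]\setminus B}$ merged into one coordinate. Since $|B|(1-|\psi(z)|^2)\ge\lambda^{1/2}$, this gives $|\phi_n(z)|\le C_q(1+|z|)^q\lambda^{-q/4}$ for every $q$. The assertion follows on taking the geometric mean of this bound and \eqref{eq:edge}, with suitable exponents.
\end{proof}

Let $(Z,Q)$ be the joint weak limit of $n^{-1/2}\sum_if(U_i)$ and $T_n-\sum_if(U_i)$. These are the coordinates of order one and two of the vector $X$ in Section~\ref{sec:dec}. The vector $Z$ is normal with covariance matrix $\Sigma=\operatorname{cov}f(U_1)$, and with density $\varphi_\Sigma$ if $\Sigma$ is nonsingular. Put
\[
\Lambda=\{\zeta\in\bR^d:\ |\psi(\zeta)|=1\}.
\]
The condition $\Lambda=\{0\}$ means that $f(U_1)$ is non-lattice.

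\begin{theorem}\label{thm:llt}
Let $W$ be $\cH$-nondegenerate. The following hold as $n\to\infty$, uniformly in $x\in\mathbb L_n$.

{\rm(a)} If $\Sigma=0$, then $Q$ has a continuous density $g$, and $\Delta_n^{-1}P(T_n=x)=g(x)+o(1)$.

{\rm(b)} If $\Sigma$ is nonsingular, then $\Lambda$ is a discrete group and
\[
\frac{n^{d/2}}{\Delta_n}\,P(T_n=x)=\sum_{\zeta\in\Lambda}\psi(\zeta)^ne^{-\ii\zeta\cdot x}\,g_\zeta\Bigl(\frac x{\sqrt n}\Bigr)+o(1),
\]
where $g_\zeta(y)$ is the continuous version of $\varphi_\Sigma(y)E[e^{\ii\zeta\cdot Q}\mid Z=y]$. The series converges uniformly.

{\rm(c)} In case {\rm(b)}, the right-hand side is $\varphi_\Sigma(x/\sqrt n)+o(1)$ if and only if $\Lambda=\{0\}$.
\end{theorem}

For one connected graph $H$ the only assumption is $t(H,W(1-W))>0$, and the cases (a) and (b) are exhaustive.

\begin{proof}
We start from
\[
\Delta_n^{-1}P(T_n=x)=(2\pi)^{-d}\int_{D_n}e^{-\ii z\cdot x}\phi_n(z)\,dz,
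\]
where the sets $D_n$ exhaust $\bR^d$. Part (a) follows from Proposition~\ref{prop:cf} by dominated convergence.

For (b), the function
\[
\rho(z)=(1-|\psi(z)|^2)^{1/2}=2^{-1/2}\bigl\|e^{\ii z\cdot(f(U_1)-f(U_2))}-1\bigr\|_2
\]
is even and subadditive, and $\rho(z)\ge c|z|$ for $|z|\le c$, with some $c>0$. Hence $\Lambda$ is a discrete group. If $z_0$ minimizes $\rho$ on a cube of side $c$, then $2\rho(z)\ge\rho(z-z_0)\ge c|z-z_0|$ on this cube. For $p>d$ the integral of $(1+\lambda_n)^{-p}$ over any such cube is thus at most $Cn^{-d/2}$. Summing over cubes, Proposition~\ref{prop:cf} shows that $n^{d/2}\int_{D_n\cap\{|z|>M\}}|\phi_n|\to0$ as $M\to\infty$, uniformly in $n$.

Within $\{|z|\le M\}$, the part outside fixed small neighborhoods of the points of $\Lambda$ is negligible, since $\lambda_n$ is of order $n$ there. For $\zeta\in\Lambda$ we have $e^{\ii\zeta\cdot f(U_i)}=\psi(\zeta)$ almost surely, so that
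\begin{equation}\label{eq:peak}
\psi(\zeta)^{-n}\,\phi_n(\zeta+w/\sqrt n)\ \to\ Ee^{\ii w\cdot Z+\ii\zeta\cdot Q}.
\end{equation}
For $|w|\le c\sqrt n$ and large $n$ the left-hand side is bounded by $C_p(1+|\zeta|)^{-p}(1+|w|)^{-p}$. The right-hand side, which is the Fourier transform of $g_\zeta$, inherits this bound. Dominated convergence now gives (b).

One direction of (c) is immediate. For the other, assume the Gaussian local limit. The weights $\mu_n(x)=\Delta_nn^{-d/2}\varphi_\Sigma(x/\sqrt n)$ have total mass tending to one and are concentrated on $|x|=O(\sqrt n)$. Therefore
\begin{equation}\label{eq:tv}
\sum_{x\in\mathbb L_n}|P(T_n=x)-\mu_n(x)|\to0 .
\end{equation}
As the spacings tend to zero, comparison with the integral gives $\sum_xe^{\ii\zeta\cdot x}\mu_n(x)\to0$ for $\zeta\ne0$, and so $\phi_n(\zeta)\to0$. But for $\zeta\in\Lambda$, \eqref{eq:peak} gives $|\phi_n(\zeta)|\to|Ee^{\ii\zeta\cdot Q}|$. This limit is positive, because elements of the Wiener chaos of degree at most two are infinitely divisible. Hence $\Lambda=\{0\}$.
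\end{proof}

We now turn to tests. Let $\cC$ be the set of continuous graphons with values in $(0,1)$. With the supremum norm it is a Baire space.

\begin{theorem}\label{thm:generic}
There is a dense $G_\delta$ subset of $\cC$ whose elements $W$ have the following property. For each $m\ge2$ there is a $W'\in\cC$, not equivalent to $W$, such that the total variation distance between the distributions of $(N(H,G_n))_{H\in\cH_m}$ under $W$ and under $W'$ tends to zero.

In particular, no count test is an omnibus test for such a $W$.
\end{theorem}

\begin{proof}
Let $\Gamma_1$ be the Gram matrix of the $f_H$, $H\in\cH_m$. For $2\le j\le m$ let $\Gamma_j$ have the entries $\sum_F\int\partial_FH\,\partial_FH'$, where $H,H'\in\cH_m$ have at least $j$ nodes and $F$ runs through the connected graphs on $[j]$. Let $\cC_m\subset\cC$ be the open set on which all these matrices are nonsingular.

We claim that $\cC_m$ is dense. The functions $t(H,\cdot)$, $H\in\cH_m$, are linearly independent \cite{ELS}, so there are graphons $W_1,\ldots,W_d$ for which the matrix $(t(H,W_i))$ is nonsingular. Divide $[0,1]$ into equal intervals $I_0,\ldots,I_d$. Let $K$ be a rescaled copy of $W_i$ on $I_i^2$, $i\ge1$, and zero elsewhere.

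Suppose that $\sum_Hc_H\partial_FH=0$ at the graphon $K$. Multiplying by $\prod_{\{a,b\}\in E(F)}K(u_a,u_b)$ and integrating over $I_i^j$ gives
\[
\sum_Hc_HA(F,H)(d+1)^{-v(H)}t(H,W_i)=0,\qquad i=1,\ldots,d .
\]
Thus $c_H=0$ whenever $F$ embeds into $H$. Each $H$ with $v(H)\ge j$ has a connected subgraph on $j$ nodes, so $\Gamma_j$ is nonsingular at $K$ for $j\ge2$. The argument also covers $j=1$: if $\sum c_Hf_H=0$, then $\sum c_H\partial_{K_1}H$ is constant and vanishes on $I_0$.

By $L^1$ approximation we may replace $K$ by an element of $\cC$. For any $W\in\cC$, the product of the determinants at $(1-\epsilon)W+\epsilon K$ is then a nonzero polynomial in $\epsilon$. This proves the claim.

Every $W\in\cC_m$ is $\cH_m$-nondegenerate, with $\Sigma=\Gamma_1$. It also has $\Lambda=\{0\}$, because a continuous function $\zeta\cdot f$ on $[0,1]$ with values in a shifted lattice is constant. So \eqref{eq:tv} holds throughout $\cC_m$.

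Now let $W\in\bigcap_k\cC_k$. By \eqref{eq:var}, the map
\[
(c_{H'})_{H'\in\cH_{2m+1}}\ \mapsto\ \Bigl(t\Bigl(H,\,W+\sum_{H'}c_{H'}\,\partial_{K_2}H'\Bigr)\Bigr)_{H\in\cH_{2m+1}}
\]
has a nonsingular derivative at $0$. The inverse function theorem provides a $W'\in\cC_m$ with $W'\equiv_{2m}W$ and $t(K_{2m+1},W')\ne t(K_{2m+1},W)$; this step follows an idea in \cite{LS}. The mean vector and $\Sigma$ are determined by the densities of graphs with at most $2m$ nodes. Hence \eqref{eq:tv} holds for $W$ and $W'$ with the same $T_n$ and $\mu_n$.
\end{proof}

\begin{remark}[Two samples]\label{rem:two}
Suppose that two independent graphs are observed, with sizes tending to infinity, and that equivalence of their graphons is to be tested from finitely many subgraph counts of each. For $W,W'$ as in Theorem~\ref{thm:generic}, the rejection probabilities under $(W,W')$ and under $(W,W)$ differ by $o(1)$, whatever the test. So there is a fixed alternative at which the asymptotic power does not exceed the level. For particular alternatives single counts can nevertheless be optimal; see \cite{Dan}.\brend
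\end{remark}

For algebraic tests no genericity is needed. The next result is in the spirit of the fact that limited independence fools polynomial threshold functions \cite{Ka}.

\begin{theorem}\label{thm:alg}
A graphon has an algebraic omnibus test if and only if it is finitely forcible.
\end{theorem}

\begin{proof}
If $W$ is forced by the graphs with at most $k$ nodes, reject when $|t(H,G_n)-t(H,W)|>n^{-1/4}$ for one of them. This is an omnibus test, since the variances are $O(1/n)$.

Conversely, suppose that for each $k$ there is a $W_k\equiv_kW$ not equivalent to $W$. Consider an algebraic test with parameters $m,s$ and $\limsup P_W(\text{reject})=\alpha<1$. Let $X_n$ and $X$ be as in Section~\ref{sec:dec}, formed under $W$ or $W_k$.

Each $h_{H,S}$ is a linear combination of conditional expectations of functions of induced subgraphs with at most $m$ nodes. In a product of such terms we may remove the conditional expectations by using fresh nodes in each factor. Hence the mixed moments of $X_n$ of order at most $k/m$ agree under $W$ and $W_k$. For fixed $n$ these vectors are uniformly bounded, so the law of $X_n$ under $W_k$ converges to its law under $W$ as $k\to\infty$. By Lemma~\ref{lem:unif}, the same is true for $X$. (A direct moment argument is not available for $X$, whose law need not be determined by its moments.)

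By \eqref{eq:dec}, the test uses the signs of $c_{n,i}\cdot X_n$, $i\in[s]$, with vectors $c_{n,i}$ that do not depend on the graphon. By orthogonality, the second moment matrices of $X_n$, $n\ge m$, and of $X$ have the same null space $\mathcal N$. This space is also the same for $W$ and all $W_k$ with $k\ge2m$. We may thus take each $c_{n,i}$ to be zero or a unit vector in $\mathcal N^\perp$.

Pass to a subsequence along which the decision function is fixed and $c_{n,i}\to c_i$, and drop the indices with $c_i=0$. Let $O$ be the open set of all $x$ for which the numbers $c_i\cdot x$ are nonzero and their signs lead to acceptance. Under $W$, each $c_i\cdot X$ is a nonzero element of a Wiener chaos of finite degree, and so vanishes with probability zero \cite{CW}. Hence $P_W(X\in O)\ge1-\alpha$. Two applications of the portmanteau theorem give, along the subsequence,
\[
\liminf_{k\to\infty}\,\liminf_nP_{W_k}(\text{accept})\ \ge\ \liminf_{k\to\infty}P_{W_k}(X\in O)\ \ge\ 1-\alpha>0 .
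\]
The test is therefore not consistent against $W_k$ for large $k$.
\end{proof}

For example, a graphon of finite rank has an algebraic omnibus test exactly if it is a block model.

\section{An arithmetic omnibus test}\label{sec:arith}

The restriction to algebraic tests in Theorem~\ref{thm:alg} cannot be removed.

\begin{theorem}\label{thm:arith}
There is a graphon $W_0$ that is not finitely forcible but has an omnibus count test with $P_{W_0}(\text{\rm reject})\to0$.
\end{theorem}

We construct a family $W_\tau$ indexed by the $2$-adic integers. The parameter is hidden as a sum of many coordinates, an idea borrowed from the parity construction in \cite{CFI}. Finitely many densities force the family but cannot single out $\tau=0$. However, a suitable combination of counts concentrates near a lattice only if $\tau=0$. This is due to a cancellation as in \cite{Gr}, with the difference that the second order terms cancel and the first order terms remain.

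We use the universality theorem of Cooper, Kr\'al' and Martins, in the form provided by their construction \cite{CKM}: \emph{for every graphon $K$ there is a finitely forcible graphon whose degree function takes finitely many values, and whose restriction to one level set of the degree function is a rescaled copy of $K$.} The technique of expressing constraints on parts through densities goes back to \cite{LS,GKV}.

\begin{proof}
We begin with two conventions. A \emph{formula} is a linear combination of integrals \eqref{eq:dens} in which the variables of some pairwise nonadjacent nodes are left free. If none is free, we speak of a \emph{density polynomial}. Sums and products of formulas are formulas. We also obtain a formula if we multiply one by factors $W(x,y)$ or $1-W(x,y)$ for distinct pairs of variables and integrate out at least one variable of each pair.

To \emph{mark} a graphon with a finite partition, shrink its domain to measure $1/4$ and add a part $M$ of measure $3/4$. Use the value $1$ on $M^2$. For $x$ in the $i$th old part and $y\in M$ use the value $\frac43(d_i-\deg x)$. Here $\deg x\le1/4$ is the degree into the old domain, and the $d_i\in(1/4,1/2)$ are distinct. The parts are then the level sets of the new degree function.

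Masses of blocks are relative to the part that contains them, and $\int_B$ denotes the integral over a part $B$ divided by the measure of this part in $W_0$.

\smallskip
\emph{Step 1: configurations.} A \emph{symbol} is a triple $r=(j,l,y)$ with $j\ge2$, $l\in[j]$ and $0\le y<2^j$. It has level $j$ and position $(j,l)$. A \emph{configuration} of level $j$ is a vector $\xi\in(\bZ/2^j\bZ)^j$, which we identify with its $j$ symbols. Two configurations are \emph{linked} in the following two cases.
\begin{itemize}
\item[--] They have the same level and differ in at most one coordinate $l\ge2$, and $\xi_1+\xi_l=\xi_1'+\xi_l'$ if they do differ in such an $l$.
\item[--] They have levels $j$ and $j+1$, and the shorter one arises from the longer one by merging the last two coordinates into their sum and reducing modulo $2^j$.
\end{itemize}
Call $(r_1,r_2,r_3,r_4)$ \emph{forbidden} if there is no linked pair with $r_1,r_2\in\xi$ and $r_3,r_4\in\xi'$. Every unlinked pair contains a forbidden quadruple in this way. For $r=(j,l,y)$ put
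\[
a_r=\kappa\,3^{-j}(1+y2^{-j})^{1/3},\qquad \beta_j=\kappa'\,27^{-5j},\qquad b_j=\beta_j2^{-j(j-1)},\qquad \pi_r=\beta_j2^{-j},
\]
with constants such that $\sum_ra_r=\sum_j\beta_j=1$.

\smallskip
\emph{Step 2: the graphons.} We first define a graphon $K$ with finitely many parts of equal measure. All values not specified are zero.
\begin{itemize}
\item[--] The part $R$ consists of blocks $R_r$ of mass $a_r$, and $K=1$ on each $R_r^2$.
\item[--] The parts $C_0,C_1,C_2$ consist of blocks $C_{r,t}\subset C_{t\bmod3}$, $t\ge1$. Their masses $m_{r,t}$ are proportional to $a_r2^{-t/2}$ within each part. We put $C_{r,0}=R_r$ and $m_{r,0}=a_r$.
\item[--] Between $C_{r,t}$, $t\ge0$, and a further part $E$, the value is the fractional part $a_{r,t}$ of $2^ta_r$.
\item[--] Between $C_{r,t}$ and $C_{r,t+1}$ the value is $\omega_{r,t}$, defined by
\begin{equation}\label{eq:omega}
\kappa''\,\omega_{r,t}\,m_{r,t}\,m_{r,t+1}=3a_r^2\pi_r\,2^{-t-1}.
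\end{equation}
For a large constant $\kappa''$, all $\omega_{r,t}$ lie in $(0,1)$.
\item[--] Between $R_r$ and two further parts the values are $\pi_r$ and $b_j$, respectively, where $j$ is the level of $r$.
\item[--] For each of the finitely many relations between symbols used in Step~4, of arity $q$ say, there are parts $D_1,\ldots,D_q$. Each $D_i$ has one block for every tuple $(r_1,\ldots,r_q)$ in the relation. This block is completely joined to $R_{r_i}$ and, if $i\ge2$, to the corresponding block in $D_1$.
\end{itemize}
By the last item, the expression
\begin{equation}\label{eq:witness}
\int_{D_1}\!\!\cdots\int_{D_q}\ \prod_{i\ge1}K(u_i,w_i)\prod_{i\ge2}K(w_1,w_i)\,dw,\qquad u_1,\ldots,u_q\in R,
\end{equation}
is positive if the symbols of $u_1,\ldots,u_q$ are related, and zero otherwise.

Mark $K$, and embed the result in a finitely forcible graphon $A$ by the universality theorem. We also write $A$ for its domain. Given a $2$-adic integer $\tau$, add a part $B$ of the same measure as $A$. It has a block $B_\xi$ of mass $b_j$ for each $j\ge2$ and each configuration of level $j$ with $\sum_l\xi_l\equiv\tau\pmod{2^j}$. Join $B_\xi$ completely to $R_r$ for $r\in\xi$, and to $B_{\xi'}$ if $\xi$ and $\xi'$ are linked. Finally mark the partition $\{A,B\}$. The result is $W_\tau$.

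For every $\tau$, level $j$ has mass $\beta_j$ in $B$, and the neighborhood of $R_r$ in $B$ has mass $\pi_r$. The degree values and the edge density within $B$ do not depend on $\tau$ either.

Each part of $W_\tau$ is identified by its degree, then by its degree within $A$, and then by its degree within the marked copy of $K$. At each stage there are finitely many values. By polynomial interpolation the indicators of the parts are thus formulas, the same for all $\tau$. We choose interpolating polynomials whose first two derivatives vanish at these values. Under either perturbation in \eqref{eq:var}, the indicator formulas then change by $O(\epsilon^3)$, uniformly almost everywhere.

\smallskip
\emph{Step 3: small graphs do not see $\tau$.} Let $\tau=2^k$. Consider, before the final marking, the density of a graph with at most $k$ nodes, each assigned to $A$ or $B$. Fix the variables in $A$. They meet at most $k$ blocks $R_r$, so some $l_0\in[k+1]$ is not the coordinate index of any of these symbols.

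Add $2^k$ to the coordinate $l_0$ at all levels $j>k$. This defines a mass-preserving bijection from the blocks of $B$ for the parameter $0$ to those for the parameter $2^k$. It preserves the links, including those between the levels $k$ and $k+1$, and the adjacency to the fixed points. Hence the density is the same for both parameters.

After marking, an edge into $M$ contributes a constant or a linear combination of a constant and a pendant edge. It follows that $t(H,W_{2^k})=t(H,W_0)$ whenever $v(H)+e(H)\le k$. Step~6 shows that $W_{2^k}$ and $W_0$ are not equivalent, so $W_0$ is not finitely forcible.

\smallskip
\emph{Step 4: the family is forced.} We claim that, up to equivalence, $\{W_\tau\}$ is the common zero set of finitely many density polynomials $\Psi_1,\ldots,\Psi_N$. All $W_\tau$ satisfy the conditions that we now impose on an arbitrary graphon $W$.

First we require the three degree values and the measures of $A,B,M$ that occur in $W_0$. Next we require the finitely many densities on $A$ that force the graphon $A$. After passing to an equivalent graphon we may then assume that $W$ on $A$ is a measure-preserving pull-back of the graphon $A$ \cite[Section~10.7]{Lo}. In particular, all parts and blocks inside $A$ are defined.

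We further require that $W=1$ on $M^2$, and that $W(x,y)$ does not depend on $y\in M$ for $x\notin M$. The latter means that the kernel $W(x,y)-\int_MW(x,\cdot)$ on $M^c\times M$ has bipartite four-cycle density zero. The values on $M^c\times M$ are then determined by the other values through the degrees. We also require $W=0$ on $B\times(A\setminus R)$.

The remaining conditions refer to almost all $x,x'\in B$ and $u,u',u_i\in R$.
\begin{enumerate}
\item[(i)] $W(x,u)(1-W(x,u'))=0$ if $u,u'$ have the same symbol.
\item[(ii)] $W(x,u)W(x,u')=0$ if $u,u'$ have different levels, or different symbols at the same position.
\item[(iii)] $\int_BW(\cdot,u)=\pi_r$ if $u\in R_r$.
\item[(iv)] $W(x,x')W(x,u_1)W(x,u_2)W(x',u_3)W(x',u_4)=0$ if the symbols of $u_1,\ldots,u_4$ form a forbidden quadruple.
\item[(v)] $W(x,u)\bigl(\int_BW(x,\cdot)W(\cdot,u')-b_j\bigr)^2=0$ if $u,u'$ have different symbols at the same position $(j,l)$, $l\ge2$.
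\item[(vi)] The edge density within $B$ is the same as in $W_0$.
\end{enumerate}
Each condition amounts to the vanishing of a density polynomial. For (i), (ii), (iv) and (v), multiply the nonnegative left-hand side by \eqref{eq:witness} and integrate. For (iii), integrate the squared difference. Note that $\pi_r$ and $b_j$ are formulas in $u$.

By (i), the neighborhood of $x\in B$ in $R$ is a union of blocks, so $x$ has a set of symbols. By (ii) and (iii), the points with a symbol at position $(j,l)$ form a set of mass $\beta_j$, and these sets are disjoint for different $j$. As $\sum\beta_j=1$, almost every $x$ has exactly the symbols of one configuration, and level $j$ has mass $\beta_j$. By (iv), $W$ vanishes between unlinked configurations.

Suppose that a configuration $\xi$ of level $j$ has positive mass. By (v), each configuration obtained from $\xi$ by adding some $y\ne0$ to a coordinate $l\ge2$ and subtracting it from the first has mass at least $b_j$. These moves connect all $2^{j(j-1)}$ configurations with the same sum $\tau_j$. Since $2^{j(j-1)}b_j=\beta_j$, each of them has mass exactly $b_j$, and no others occur.

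The mass of linked pairs within a level does not depend on $\tau_j$. Between the levels $j$ and $j+1$ it is as in $W_0$ if $\tau_{j+1}\equiv\tau_j\pmod{2^j}$, and zero otherwise. So (vi) forces all these congruences, and forces $W=1$ on linked pairs. The $\tau_j$ thus define a $2$-adic integer $\tau$, and $W$ is equivalent to $W_\tau$.

\smallskip
\emph{Step 5: cancellation.} With $\sigma(x)=x(x-1)(2x-1)$ we have $\sigma(0)=\sigma(1)=0$ and $\sigma'(0)=\sigma'(1)=1$. Define the formulas
\[
\nu=\int_E1,\qquad a(u)=(3-3\nu+\nu^2)\int_EW(u,\cdot),\qquad p(u)=\int_RW(u,\cdot),
\]
and the density polynomials
\begin{align*}
\Phi_0&=\int_B\int_RW(x,u)\bigl(3a(u)^2-3a(u)p(u)+p(u)^2\bigr)\,du\,dx,\\
\Phi_1&=\kappa''\sum_{(V,V')}\int_V\int_{V'}W(u,u')\,\sigma\bigl(2a(u)-a(u')\bigr)\,du'\,du .
\end{align*}
Here $(V,V')$ runs through $(R,C_1)$, $(C_1,C_2)$, $(C_2,C_0)$ and $(C_0,C_1)$. We apply the two perturbations in \eqref{eq:var} at $W_\tau$.

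First reweight the nodes by $1+\epsilon\chi$. Since $\nu(3-3\nu+\nu^2)=1+(\nu-1)^3$, we have $a=a_{r,t}+O(\epsilon^3)$ on $C_{r,t}$. As $2a_{r,t}-a_{r,t+1}\in\{0,1\}$, this gives $\Phi_1=O(\epsilon^3)$. The new mass $p_r=a_r(1+O(\epsilon))$ of $R_r$ satisfies
\[
p_r(3a_r^2-3a_rp_r+p_r^2)=a_r^3+(p_r-a_r)^3 .
\]
For $x\in B_\xi$ the inner integral in $\Phi_0$ is therefore $\sum_{r\in\xi}a_r^3+O(\epsilon^3)$. Let $\Phi=|B|\kappa^{-3}(\Phi_0-\Phi_1)$, with $|B|$ the measure of $B$. The value of $\Phi$ after reweighting is then $\int f\,(1+\epsilon\chi)+O(\epsilon^3)$, where $f=0$ outside $B$ and
\[
f=27^{-j}\Bigl(j+2^{-j}\sum_{l=1}^j\xi_l\Bigr)\quad\text{on $B_\xi$, for $\xi$ of level $j$ with }0\le\xi_l<2^j .
\]

Next perturb $W_\tau$ in a direction supported on $\{0<W_\tau<1\}$. This leaves the values on $B\times R$ and $R^2$ unchanged. It changes the factor $W(u,u')$ in $\Phi_1$ only where $\sigma$ vanishes. To first order, only the change in $a$ matters. Let $\dot a_{r,t}$ be the average of its derivative over $C_{r,t}$; these numbers are bounded. The derivative of $\Phi_0$ is $\sum_r3a_r^2\pi_r\dot a_{r,0}$. By \eqref{eq:omega}, the derivative of $\Phi_1$ is
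\[
\sum_r3a_r^2\pi_r\sum_{t\ge0}2^{-t-1}(2\dot a_{r,t}-\dot a_{r,t+1})=\sum_r3a_r^2\pi_r\,\dot a_{r,0}.
\]
Hence the derivative of $\Phi$ vanishes.

Write $\Phi=\sum_Hc_Ht(H,\cdot)$ and $\Phi(G_n)=\sum_Hc_Ht(H,G_n)$. By \eqref{eq:low} and \eqref{eq:var}, the two computations show that the first order kernel of $\Phi$ is $f-\int f$, and that $\sum_Hc_Hh_{H,\{1,2\}}=0$ almost surely. With \eqref{eq:dec} we obtain, under every $W_\tau$,
\begin{equation}\label{eq:exact}
n\,\Phi(G_n)=\sum_{i=1}^nf(U_i)+O_P(n^{-1/2}).
\end{equation}

\smallskip
\emph{Step 6: the test.} Let $J=J(n)$ be maximal with $27^J\le n^{1/4}$. We accept if and only if
\[
\max_{i\le N}|\Psi_i(G_n)|\le n^{-1/4}\qquad\text{and}\qquad
\operatorname{dist}\bigl(27^Jn\,\Phi(G_n),\,\bZ\bigr)\le n^{-1/8}.
\]
By Step~4, the probability of the first condition tends to one for each $W_\tau$, and to zero for each graphon not equivalent to any $W_\tau$.

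Under $W_\tau$, let $N_j$ be the number of nodes in level $j$ of $B$. We have $n\sum_{j>J}\beta_j=O(n^{-1/4})$, so with probability tending to one $N_j=0$ for all $j>J$. By \eqref{eq:exact}, with $\tau_j=\tau\bmod2^j$,
\[
27^Jn\,\Phi(G_n)\equiv\sum_{j\le J}27^{J-j}\,\frac{\tau_j}{2^j}\,N_j+O_P(n^{-1/4})\pmod1 .
\]
For $\tau=0$ the test thus accepts with probability tending to one.

Let $\tau\ne0$, and fix $j$. Given all the other $N_{j'}$, the variable $N_j$ is binomial, with a fixed success probability in $(0,1)$ and a number of trials that tends to infinity in probability. It is therefore asymptotically uniform modulo $2^j$. Since $27$ is odd, the above sum is conditionally asymptotically uniform on a coset of the subgroup of $\bR/\bZ$ generated by $\tau_j/2^j$. If this subgroup has order $o_j$, then $\limsup_nP_{W_\tau}(\text{accept})\le1/o_j$. Finally, $\tau\ne0$ implies $o_j\to\infty$ as $j\to\infty$.
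\end{proof}

\section{Two parametric families}\label{sec:ex}

The two families of alternatives in \cite{Gr} show both sides of Theorem~\ref{thm:llt}. The band graphon equals $p\in(0,1)$ if $|x-y|\le\beta$, where $0<\beta\le1$, and vanishes otherwise. It satisfies (N1) for every connected $H$. The function $f_H$ is continuous, and so is either constant or non-lattice. The point probabilities of each connected subgraph count thus follow the density of its limit distribution. The same holds for all graphons in $\cC$.

In a block model with two blocks and values in $(0,1)$, the function $f_H$ takes at most two values. Unless it is constant, the count of $H$ is asymptotically normal but violates the local central limit theorem. This remains true for any finite number of blocks if the block sizes and the values are rational.

For an explicit case take block sizes $\gamma$ and $1-\gamma$ with $\gamma\ne1/2$, the value $p_1$ within and $p_2\ne p_1$ between the blocks, and $H=K_2$. Then $Q$ is the sum of a function of $Z$ and an independent normal variable with variance $2\iint W(1-W)$. Hence
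\[
\Lambda=\frac{\pi}{(2\gamma-1)(p_1-p_2)}\,\bZ,\qquad
|g_\zeta|=\varphi_\Sigma\cdot\exp\Bigl(-\zeta^2\iint W(1-W)\Bigr).
\]
The oscillation is tiny for moderate parameters, but it can be large. For $\gamma=0.95$, $p_1=0.99$ and $p_2=0.01$, the exponential factor of the first harmonic is about $0.88$.

\section{Conclusion and outlook}\label{sec:end}

For tests of bounded algebraic complexity, a characterization of a graphon by finitely many densities is the only route to an omnibus test. Beyond this class, the low order digits of the counts are of no help for a generic continuous graphon with values in $(0,1)$, although they can be decisive for special graphons. An omnibus two-sample test based on subgraph counts must let the size of the subgraphs grow. This is in line with the tests for permutations in \cite{BG}, which use patterns of all lengths.

We have not characterized the graphons that admit an omnibus count test of arbitrary form. The example in Section~\ref{sec:arith} has infinitely many blocks, and we do not know whether one exists in $\cC$. A first step would be a joint local limit theorem without (N2) and for arbitrary $\Sigma$. Graphons with values in $\{0,1\}$ also remain outside Theorem~\ref{thm:llt}. They have no edge randomness, so the decay in \eqref{eq:edge} would have to come from the node variables alone.

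\end{document}
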